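# How Slow Can Fast Policy Identification Be? Worst-Case Transients of Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee showed that discounted Q-value iteration (Q-VI) approaches the line $Q^*+\operatorname{span}(\mathbf 1)$ at any exponential rate above a restricted joint spectral radius $\bar\rho$, with a constant that depends on the MDP. We determine how large this constant can be, and hence how much $\bar\rho$ says about the time at which the greedy policy becomes permanently optimal. Consider finite MDPs with discount factor $\gamma$, transition rank at most $d+1$, and $\bar\rho\le\rho$, where $0<\rho\le\gamma$. Up to a factor $18^d$, a two-action birth chain has the largest relative error among them at every iteration. If the span of the initial error is at most $e^\Lambda$ times the action gap, with $\Lambda\ge1$, the worst-case identification time is within absolute constant factors of

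$$
1+\min\left\{\frac{\Lambda}{\log(1/\gamma)},\ \frac{d}{1-\rho}+\frac{\Lambda}{\log(1/\rho)}\right\}.
$$

The upper bound rests on a new inequality for matrix products in an arbitrary norm. This inequality also gives a $1/d$-Hölder estimate for the joint spectral radius in dimension $d$ with an absolute constant. Finally, if $\bar\rho>0$ and every deterministic policy has simple nonzero transverse eigenvalues, the error is $O(k^{\lfloor d/2\rfloor}\bar\rho^{\,k})$. For $d\ge2$ and $0<\bar\rho\le\gamma/6$, we construct an MDP that attains this exponent, although each stationary policy on its own contracts like $\bar\rho^{\,k}$.

## 1 Introduction

Q-value iteration (Q-VI) solves a discounted Markov decision process (MDP) by repeatedly applying the Bellman operator. Its error decays like $\gamma^k$, but a constant shift of a Q-function has no effect on the greedy policy. What matters for decisions is therefore the distance from the iterate $Q_k$ to the line $\mathcal X_1=Q^*+\operatorname{span}(\mathbf 1)$.

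Lee [1] studied this distance by viewing Q-VI as a switching system. Let $\bar\rho\le\gamma$ be the joint spectral radius (JSR) of the policy matrices after the all-ones direction is projected out. Theorem 1 of [1] gives, for each sufficiently small $\varepsilon>0$,

$$
\operatorname{dist}_2(Q_k,\mathcal X_1)\le c_\varepsilon(\bar\rho+\varepsilon)^k\operatorname{dist}_2(Q_0,\mathcal X_1).\tag{1}
$$

This bounds the time after which the iterates stay in the practically optimal solution set (POSS), where the greedy policy is optimal. As noted in [1], whether that bound improves on the classical one depends on $c_\varepsilon$. The constant comes from the limit defining the JSR, and no a priori estimate of it is given there.

We ask for the best finite-time guarantee that follows from $\bar\rho$ and the size of the MDP. Size enters through a bound $d+1$ on the rank of the transition matrix. One may always take $d+1$ to be the number of states. There are three main results.

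1. **The worst-case error.** We determine it at every iteration up to a factor $18^d$ (Theorem 2). In particular, for $0<\bar\rho<\gamma$, the constant $c_\varepsilon$ can grow like $\varepsilon^{-(d-1)}$ and no faster (Corollary 1).
2. **The worst-case identification time.** We determine it up to absolute constant factors, provided the span of the initial error is allowed to be at least $e$ times the action gap (Theorem 3). The faster rate comes with a delay of order $d/(1-\bar\rho)$. This delay cannot be avoided, and switching between policies cannot increase its order.
3. **Slowdown without Jordan blocks.** The example behind the first two results has one large Jordan block. Requiring all policies to have simple nonzero transverse eigenvalues lowers the polynomial degree in the error only from $d-1$ to $\lfloor d/2\rfloor$. For $0<\bar\rho\le\gamma/6$, this degree is attained by a cascade in which the Bellman maximum repeatedly doubles the frequency of an oscillating error (Proposition 1 and Theorem 4).

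The main difficulty is to prove that no MDP is much slower than the first example. A single matrix can be triangularized, whereas a family may have no nontrivial common invariant subspace. We replace invariant subspaces by at most $d$ norms in which the whole family acts like a bidiagonal matrix, with absolute constants (Lemma 2).

## 2 Related work

We take the switching representation, the POSS and the restricted JSR from [1]. The follow-up [2] applies the same rate to deflated Q-VI, again with constants that depend on the matrix family. Mustafin, Olshevsky and Paschalidis [3] obtain rates below $\gamma$ when the optimal policy is unique, irreducible and aperiodic. Chains of states are a standard source of lower bounds for value iteration [4], as is the use of one decision state to turn a value error into a wrong action [5].

For a single Markov chain, Jerison [6] bounds the mixing time by the number of states times the relaxation time, up to a logarithmic factor. He also shows that the pure birth chain is extremal among reversible chains with nonnegative eigenvalues. Our first example is that chain with rewards and a decision state attached. Pták and Young [7] and Szehr, Reeb and Wolf [8] bound powers of one operator in terms of its spectrum. Their methods use a polynomial that annihilates the operator and do not directly apply to switched products.

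For families of $d\times d$ matrices, Bochi [9] bounds products of length $d$ in terms of the JSR. Epperlein and Wirth [10, Lemma 5] record the bound $Ck^{d-1}\rho^k$ with a family-dependent constant. They conjecture a uniform version, as well as local $1/d$-Hölder continuity of the JSR. Colbrook and Stepaniants [11, Theorem 2.3] prove the Hölder conjecture, with one constant for each dimension and norm bound. This is the closest work to our upper bound.

We do not claim the exponents $d-1$ and $1/d$, or uniformity in a fixed dimension, as new. Our contribution to this line is an absolute constant per dimension, valid in every norm. Theorem 3 needs this, since a loss of $d^{\,cd}$ would give a delay of order $d\log d$. For single matrices, a dimension-free perturbation constant is due to Phillips [12]. Our proof uses Peetre's $K$-functional from interpolation theory [13].

Resonance between diagonal blocks is a known cause of polynomial growth in switching systems [14, 15]. In those works the switching signal is chosen freely. In our second example it must be produced by the Bellman maximum with fixed rewards.

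## 3 Preliminaries

### 3.1 Notation

Logarithms are natural, and $\mathbf 1$ is the all-ones vector. The diameter, or span, seminorm is $\|v\|_{\rm dm}=\max_i v_i-\min_i v_i$. It is a norm modulo $\operatorname{span}(\mathbf 1)$. The JSR of a bounded nonempty family $\mathcal H$ of linear maps is

$$
\rho(\mathcal H)=\lim_{k\to\infty}\ \sup_{T_1,\dots,T_k\in\mathcal H}\|T_k\cdots T_1\|^{1/k}.
$$

### 3.2 Markov decision process and Q-value iteration

Let $\mathcal S$ and $\mathcal A$ be finite state and action sets. Let $P\in\mathbb R^{|\mathcal S||\mathcal A|\times|\mathcal S|}$ be the transition matrix, $R$ the reward vector, and $\gamma\in(0,1)$ the discount factor. Q-VI is the recursion

$$
Q_{k+1}=R+\gamma PV_k,\qquad V_k(s)=\max_aQ_k(s,a).
$$

Its fixed point is $Q^*$, and $V^*(s)=\max_aQ^*(s,a)$. The error $e_k=Q_k-Q^*$ satisfies $\|e_k\|_{\rm dm}=2\operatorname{dist}_\infty(Q_k,\mathcal X_1)$.

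Fix a tie-breaking rule. The POSS $\mathcal X^*$ consists of the Q-functions whose greedy policy is optimal. The *identification time* is

$$
k_{\rm id}=\min\{k\ge0:\ Q_t\in\mathcal X^*\text{ for all }t\ge k\}.
$$

When discussing identification, we assume that some action is not optimal. The action gap $\bar\Delta$ is then the smallest positive value of $V^*(s)-Q^*(s,a)$. If $a$ is optimal at $s$ and $b$ is not, then $Q_k(s,a)-Q_k(s,b)\ge\bar\Delta-\|e_k\|_{\rm dm}$. Hence

$$
\|e_k\|_{\rm dm}<\bar\Delta\quad\Longrightarrow\quad Q_k\in\mathcal X^*.\tag{2}
$$

### 3.3 The restricted switching system

For a stochastic policy $\mu$, put $(\Pi^\mu Q)(s)=\sum_a\mu(a|s)Q(s,a)$ and $A_\mu=\gamma P\Pi^\mu$. The number $V_k(s)-V^*(s)$ lies between the smallest and largest entries of $e_k(s,\cdot)$. Thus there are stochastic policies $\mu_k$ with [1, Lemma 5]

$$
e_{k+1}=A_{\mu_k}e_k.\tag{3}
$$

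Let $\mathbf\Pi_\perp$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $\bar A_\mu=\mathbf\Pi_\perp A_\mu\mathbf\Pi_\perp$. The restricted JSR $\bar\rho$ is the JSR of the matrices $\bar A_\pi$ over deterministic policies $\pi$. Using only optimal policies gives $\bar\rho_*\le\bar\rho$.

After one step the error lies in the range of $P$. We therefore work in

$$
X=\operatorname{range}(P)/\operatorname{span}(\mathbf 1),\qquad \dim X=\operatorname{rank}(P)-1,
$$

with the norm $\|\cdot\|_{\rm dm}$. Let $T_\mu$ be the map that $A_\mu$ induces on $X$.

**Lemma 1 (Reduction to $X$).** *Each $T_\mu$ has norm at most $\gamma$ and has the same nonzero eigenvalues as $\bar A_\mu$, with algebraic multiplicities. Over any nonempty set of policies, the maps $T_\mu$ and $\bar A_\mu$ have the same JSR. Over all stochastic policies, this JSR is $\bar\rho$.*

*Proof.* See Appendix A.1.

For an integer $d\ge1$ and $0<\rho\le\gamma$, let $\mathfrak M(d,\gamma,\rho)$ be the class of finite MDPs with discount factor $\gamma$, $\operatorname{rank}(P)\le d+1$ and $\bar\rho\le\rho$.

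## 4 A uniform bound for switching systems

Two norms are available on $X$. The diameter norm controls decisions, but in general it contracts only by $\gamma$. A Lyapunov norm contracts by almost $\bar\rho$, but it may be arbitrarily far from the diameter norm. The next lemma connects any two norms in at most $d$ steps.

**Lemma 2 (A ladder of norms).** *Let $\|\cdot\|$ and $p$ be norms on a real or complex space of dimension $d\ge1$. There are norms $q_1,\dots,q_l$, with $1\le l\le d$, that have the following properties, where $q_0=0$.*

1. *$q_i(x)\le\|x\|\le9q_l(x)$ for all $i$ and $x$.*
2. *Let $0\le\beta\le\alpha$, and let $T$ be a linear map with $\|Tx\|\le\alpha\|x\|$ and $p(Tx)\le\beta p(x)$ for all $x$. Then*

$$
q_i(Tx)\le\beta\,q_i(x)+18(\alpha-\beta)\,q_{i-1}(x),\qquad 1\le i\le l.\tag{4}
$$

*Proof.* See Appendix A.2.

Inequality (4) is the recursion of a single Jordan block, and it can be iterated along any switching sequence.

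**Theorem 1 (Uniform product bound).** *Let $\mathcal H$ be a family of linear maps of norm at most $\alpha$ on a real or complex normed space of dimension at most $d$, where $d\ge1$. If $\rho(\mathcal H)\le\beta\le\alpha$, then for all $k\ge0$ and $T_1,\dots,T_k\in\mathcal H$,*

$$
\|T_k\cdots T_1\|\le9\sum_{j=0}^{\min\{k,d-1\}}\binom kj\bigl(18(\alpha-\beta)\bigr)^j\beta^{k-j}.\tag{5}
$$

*Proof.* See Appendix A.3.

The number $18$ cannot be replaced by a number below $2$. To see this, let $S$ be the nilpotent shift on Euclidean $\mathbb R^d$, and take the classical Toeplitz contraction $T=(S+\beta I)(I+\beta S)^{-1}$ with $0<\beta<1$ (compare [7]). It is a contraction because

$$
\|(I+\beta S)y\|_2^2-\|(S+\beta I)y\|_2^2=(1-\beta^2)\bigl(\|y\|_2^2-\|Sy\|_2^2\bigr)\ge0.
$$

Since $T-\beta I=(1-\beta^2)S(I+\beta S)^{-1}$, we have $\|T^k\|\sim\binom k{d-1}(1-\beta^2)^{d-1}\beta^{k-d+1}$ as $k\to\infty$. Comparing this with (5) for $\alpha=1$ and large $d$ shows that the constant must be at least $1+\beta$.

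## 5 Worst-case convergence to $\mathcal X_1$

Define the profile

$$
\phi_d(k)=\sum_{j=0}^{\min\{k,d-1\}}\binom kj(\gamma-\rho)^j\rho^{k-j}=\gamma^k\,\mathbb P\bigl(\operatorname{Bin}(k,1-\rho/\gamma)<d\bigr).
$$

The following MDP realizes it.

**Example 1 (Birth chain with a decision).** Let $r=\rho/\gamma$ and $0<\Delta<1$. The states are $0,1,\dots,d$ and a decision state $\diamond$. There are two actions, which coincide except at $\diamond$.

- State $0$ is absorbing and has reward $0$.
- From a state $s\in\{1,\dots,d\}$, the process stays at $s$ with probability $r$ and otherwise moves to $s-1$. The reward is $1-\rho$ for $s=1$ and $1-\gamma$ for $s\ge2$.
- At $\diamond$, the action *enter* has reward $1-\gamma$ and leads to $d$. The action *skip* has reward $1-\Delta$ and leads to $0$.

Start from $Q_0=0$, and label the actions so that the initial tie at $\diamond$ is broken in favor of *skip*. All rewards lie in $[0,1]$.

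**Theorem 2 (Worst-case error).** *Let $d\ge1$ and $0<\rho\le\gamma<1$. For every MDP in $\mathfrak M(d,\gamma,\rho)$, every $Q_0$ and every $k\ge0$,*

$$
\|e_{k+1}\|_{\rm dm}\le\tfrac12\,18^d\,\gamma\,\phi_d(k)\,\|e_0\|_{\rm dm}.\tag{6}
$$

*Example 1 has $\operatorname{rank}(P)=d+1$, $\bar\rho=\bar\rho_*=\rho$, $\bar\Delta=\Delta$ and $\|e_0\|_{\rm dm}=1$. It satisfies*

$$
\|e_{k+1}\|_{\rm dm}=\gamma\,\phi_d(k)\qquad\text{for all }k\ge0,
$$

*and $Q_{k+1}\notin\mathcal X^*$ whenever $\gamma\phi_d(k)>\Delta$.*

*Proof.* See Appendix A.4.

For a given MDP, let $c_\varepsilon^\star$ be the smallest constant for which (1) holds for all $Q_0$ and $k$, with $\operatorname{dist}_\infty$ in place of $\operatorname{dist}_2$. The best Euclidean constant differs from it by a factor of at most $\sqrt{|\mathcal S||\mathcal A|}$.

**Corollary 1 (The constant in (1)).** *Let $0<\rho<\gamma$ and $0<\varepsilon\le\gamma-\rho$, and put*

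$$
E=\frac{\gamma}{\rho+\varepsilon}\left(\frac{\gamma-\rho}{\varepsilon}\right)^{d-1}.
$$

*Every MDP with $\operatorname{rank}(P)\le d+1$ and $\bar\rho=\rho$ has $c_\varepsilon^\star\le18^dE$. Example 1 has $c_\varepsilon^\star\ge E/(7\sqrt d)$.*

*Proof.* See Appendix A.5.

Deleting $\diamond$ from Example 1 leaves $d+1$ states and the error $\|e_k\|_{\rm dm}=\phi_d(k)$. In terms of the number of states, the sharp degree is therefore $|\mathcal S|-2$.

## 6 Worst-case identification of the POSS

Let $k^\star$ be the supremum of $k_{\rm id}$ over all MDPs in $\mathfrak M(d,\gamma,\rho)$ and all initializations with $\|e_0\|_{\rm dm}\le e^\Lambda\bar\Delta$. Define

$$
\kappa=\min\{k\ge0:\gamma\phi_d(k)\le e^{-\Lambda}\},\qquad
H=\min\left\{\frac{\Lambda}{\log(1/\gamma)},\ \frac d{1-\rho}+\frac{\Lambda}{\log(1/\rho)}\right\}.
$$

**Theorem 3 (Worst-case identification time).** *Let $d\ge1$, $0<\rho\le\gamma<1$ and $\Lambda\ge1$. The following statements hold, and Example 1 with $\Delta=e^{-\Lambda}$ gives all the lower bounds.*

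1. *$1+\kappa\le k^\star\le1+\kappa+9d/(1-\rho)$.*
2. *$\max\{1,H/4\}\le k^\star\le1+9H$.*
3. *For fixed $d$ and fixed $\rho<\gamma$, as $\Lambda\to\infty$,*

$$
k^\star=\frac{\Lambda+(d-1)\log\Lambda}{\log(1/\rho)}+O(1).
$$

*Proof.* See Appendix A.7.

The first entry in the minimum is the classical contraction bound. Knowing $\bar\rho$ improves the worst-case order precisely when the second entry is of smaller order.

For example, take $\rho=1/2$ and $\gamma$ close to $1$. The worst-case time is of order $\min\{\Lambda/(1-\gamma),\,d+\Lambda\}$. If $d\ge\Lambda/(1-\gamma)$, then even this large gap between $\rho$ and $\gamma$ gives no improvement in order. On the other hand, $O(d+\Lambda)$ iterations always suffice, however close $\gamma$ is to $1$.

## 7 Resonance among optimal policies

Example 1 is slow because its policy matrices have a Jordan block of size $d$. Powers of a single matrix with simple dominant eigenvalues carry no polynomial factor. One might therefore hope to take $\varepsilon=0$ in (1) when no policy has a repeated nonzero transverse eigenvalue. This assumption does lower the degree.

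**Proposition 1 (Simple eigenvalues).** *Suppose that $\operatorname{rank}(P)\le d+1$ and $\bar\rho>0$. Suppose also that, for each deterministic policy $\pi$, both $\bar\rho$ and $-\bar\rho$ have algebraic multiplicity at most one as eigenvalues of $\bar A_\pi$. Then there is a constant $C$, depending only on $P$ and $\gamma$, such that*

$$
\|e_k\|_{\rm dm}\le C(k+1)^{\lfloor d/2\rfloor}\bar\rho^{\,k}\|e_0\|_{\rm dm}\qquad\text{for all }k\ge0.
$$

*Proof.* See Appendix A.8.

The degree cannot be lowered further. Two tied actions can compute $\max\{x,-x\}=|x|$. If $x$ oscillates at frequency $\theta$, then $|x|$ has a component at frequency $2\theta$. That component resonates with a second oscillator, although the two oscillators have different eigenvalues. We chain such oscillators at the frequencies $\pi/2^{m-1},\dots,\pi/2,\pi,2\pi$. Each link contributes one power of $k$, and the last two oscillators need only one dimension each.

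**Theorem 4 (Frequency-doubling cascade).** *Let $m\ge1$ and $0<\rho\le\gamma/6$. There is a transition matrix of rank $2m+1$, with $2m+2$ states and two actions, that has the following property. For each $\Delta\in(0,1)$ there are rewards and an initialization with $\bar\Delta=\Delta$ and $\|e_0\|_{\rm dm}=1$ such that:*

1. *$\bar\rho=\bar\rho_*=\rho$.*
2. *For every stochastic policy $\mu$, the nonzero eigenvalues of $\bar A_\mu$ are simple, and $\|A_\mu^{k+1}e\|_{\rm dm}\le3\gamma\rho^k\|e\|_{\rm dm}$ for all vectors $e$ and all $k\ge0$.*
3. *Q-VI satisfies $\|e_k\|_{\rm dm}=\Theta(k^m\rho^k)$ as $k\to\infty$.*
4. *As $\Lambda=\log(1/\Delta)\to\infty$,*

$$
k_{\rm id}=\frac{\Lambda+m\log\Lambda}{\log(1/\rho)}+O(1).
$$

*The implied constants depend on $m$, $\gamma$ and $\rho$.*

*Proof.* See Appendix A.9.

Taking $m=\lfloor d/2\rfloor$ shows that Proposition 1 is sharp for every $d\ge2$. The resonance is driven entirely by optimal actions and continues after identification. The slack in the second-stage rate $\bar\rho_*+\varepsilon_*$ of [1, Theorem 2] is therefore also necessary, even under the simplicity assumption.

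## 8 Consequences for scrambling and for the JSR

The Dobrushin coefficient $\tau_{\rm D}(B)$ of a stochastic matrix is its operator norm for the diameter seminorm [1, Lemma 14]. Let $\tau_L$ be its maximum over products of $L$ deterministic-policy matrices $P\Pi^\pi$. Proposition 3 of [1] states that $\bar\rho<\gamma$ if and only if $\tau_L<1$ for some $L$. Our bounds give the order of the length needed for a fixed amount of contraction.

**Corollary 2 (Length needed for contraction).** *Let $0<\rho<\gamma$ and $r=\rho/\gamma$. Every MDP in $\mathfrak M(d,\gamma,\rho)$ has $\tau_L\le1/2$ for $L\ge1+9d/(1-r)$. Example 1 has $\tau_L>1/2$ for $1\le L<1+d/(2(1-r))$.*

*Proof.* See Appendix A.10.

Lemma 2 also removes the dimension from the constant in the Hölder estimate for the JSR.

**Corollary 3 (Dimension-free perturbation bound).** *Let $\mathcal H$ and $\mathcal G$ be nonempty compact families of linear maps of norm at most $\alpha$ on a real or complex normed space of dimension $d$. If their Hausdorff distance in the operator norm is $\delta$, then*

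$$
|\rho(\mathcal H)-\rho(\mathcal G)|\le36\,\alpha^{1-1/d}\delta^{1/d}.
$$

*Proof.* See Appendix A.11.

Only the number $36$ can be improved. A nilpotent shift has spectral radius $0$, and adding a corner entry $\delta\le1$ raises it to $\delta^{1/d}$.

## 9 Conclusion

We determined the finite-time guarantee that the restricted JSR provides for Q-VI in the worst case. The rate $\bar\rho$ comes with a delay of order $d/(1-\bar\rho)$ and a polynomial factor of degree $d-1$. With simple eigenvalues the sharp degree is $\lfloor d/2\rfloor$, because the Bellman maximum can create resonance on its own.

These are statements about classes of MDPs, and an individual MDP may be much faster. We have not determined the best constant in Theorem 1, or whether an exponential factor in $d$ is needed in (6). We also do not know whether the degree in Proposition 1 is attained for every $\bar\rho\in(\gamma/6,\gamma)$.

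## Appendix A: Auxiliary statements and proofs

### A.1 Proof of Lemma 1

Let $Y=\mathbb R^{|\mathcal S||\mathcal A|}/\operatorname{span}(\mathbf 1)$. Since $A_\mu\mathbf 1=\gamma\mathbf 1$, the matrix $A_\mu$ acts on $Y$. The projection $\mathbf\Pi_\perp$ identifies this action with that of $\bar A_\mu$ on $\mathbf 1^\perp$, and $\bar A_\mu\mathbf 1=0$. Moreover, $A_\mu$ maps $Y$ into its subspace $X$. This proves the claim about eigenvalues.

Averaging does not increase the diameter of a vector, so $A_\mu$ has norm at most $\gamma$ on $Y$. Consequently,

$$
\|T_{\mu_k}\cdots T_{\mu_0}\|_X\le\|A_{\mu_k}\cdots A_{\mu_0}\|_Y\le\gamma\|T_{\mu_k}\cdots T_{\mu_1}\|_X,\tag{7}
$$

and the two JSRs agree.

Finally, $A_\mu=\sum_\pi\bigl(\prod_s\mu(\pi(s)|s)\bigr)A_\pi$. Every product of stochastic-policy matrices is thus a convex combination of deterministic-policy products of the same length. Allowing stochastic policies does not change the JSR. ∎

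### A.2 Proof of Lemma 2

For $\lambda\ge0$, define the $K$-functional

$$
K(\lambda,x)=\min\{\|a\|+\lambda p(b):\ a+b=x\}.
$$

One may restrict to $\|a\|\le\|x\|$, so the minimum is attained and $K$ is jointly continuous. The definition gives the following facts.

- $K(0,\cdot)=0$, and $K(\lambda,\cdot)$ is a norm for $\lambda>0$.
- $K(\lambda,x)$ is nondecreasing in $\lambda$, and $K(\lambda,x)/\lambda$ is nonincreasing.
- $K(\lambda,x)\le\min\{\|x\|,\lambda p(x)\}$, and $K(\lambda,\cdot)=\|\cdot\|$ for large $\lambda$.

*Step 1: Choice of scales.* Put $\lambda_0=0$. Given $\lambda_{i-1}$, consider the compact set

$$
U_i=\{x:\ \|x\|=1,\ K(\lambda_{i-1},x)\le1/9\}.
$$

If $U_i$ is empty, stop and put $l=i-1$. Otherwise let $\lambda_i$ be the least $\lambda$ for which $K(\lambda,x)=1$ for some $x\in U_i$, and choose such a vector $x_i$. The least value exists by compactness.

The set $U_1$ is the whole unit sphere, so at least one scale is chosen. Monotonicity of $K$ gives $\lambda_i>\lambda_{i-1}$. Monotonicity of $K(\lambda,x_i)/\lambda$ then gives

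$$
\lambda_i\ge9\lambda_{i-1}.\tag{8}
$$

Define $q_i=K(\lambda_i,\cdot)$.

*Step 2: At most $d$ scales are chosen.* Suppose that $\lambda_1,\dots,\lambda_N$ have been chosen. Since $x_j\in U_j$, we can write

$$
x_j=a_j+b_j,\qquad \delta_j:=\|a_j\|,\qquad \delta_j+\lambda_{j-1}p(b_j)\le1/9.
$$

Since $q_i(x_i)=1$, the Hahn–Banach theorem gives a linear functional $w_i$ with

$$
w_i(x_i)=1,\qquad |w_i(y)|\le q_i(y)\le\min\{\|y\|,\lambda_ip(y)\}\quad\text{for all }y.
$$

Using (8) in the last line, we obtain

$$
\begin{aligned}
|w_j(b_j)|&\ge1-\delta_j,\\
|w_i(b_j)|&\le\|b_j\|\le1+\delta_j&&(i>j),\\
|w_i(b_j)|&\le\lambda_ip(b_j)\le9^{-(j-i)}(1-9\delta_j)&&(i<j).
\end{aligned}
$$

Consider the $N\times N$ matrix $G_{ij}=3^{j-i}w_i(b_j)$. Every finite partial sum of $\sum_{t\ge1}3^{-t}$ is less than $1/2$. Hence, in column $j$,

$$
\sum_{i\ne j}|G_{ij}|<\tfrac12(1+\delta_j)+\tfrac12(1-9\delta_j)=1-4\delta_j\le|G_{jj}|.
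$$

Thus $G$ is strictly diagonally dominant by columns and is nonsingular. The similar matrix $(w_i(b_j))$ is also nonsingular. Therefore $b_1,\dots,b_N$ are linearly independent, and $N\le d$.

The construction must stop with $l\le d$. Emptiness of $U_{l+1}$ gives $\|x\|\le9q_l(x)$, which proves statement 1.

*Step 3: The bidiagonal inequality.* Fix $i$, a vector $x$, and $\lambda\in(\lambda_{i-1},\lambda_i)$. Let $x=a+b$ attain $K(\lambda,x)$. Then

$$
\|a\|+\lambda p(b)=K(\lambda,x)\le K(\lambda,a)+\lambda p(b),
$$

so $K(\lambda,a)=\|a\|$. If $a\ne0$, minimality of $\lambda_i$ forces $a/\|a\|\notin U_i$. In all cases, therefore, $\|a\|\le9q_{i-1}(a)$. We also have

$$
q_{i-1}(b)\le\lambda_{i-1}p(b)\le\frac{\lambda_{i-1}}{\lambda}K(\lambda,x)\le q_{i-1}(x).
$$

Since $a=x-b$, these inequalities give $\|a\|\le18q_{i-1}(x)$. The decomposition $Tx=Ta+Tb$ now yields

$$
\begin{aligned}
K(\lambda,Tx)&\le\alpha\|a\|+\beta\lambda p(b)\\
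&=\beta K(\lambda,x)+(\alpha-\beta)\|a\|\\
&\le\beta K(\lambda,x)+18(\alpha-\beta)q_{i-1}(x).
\end{aligned}
$$

Letting $\lambda\uparrow\lambda_i$ proves (4). ∎

### A.3 Proof of Theorem 1

The claim is immediate if the space is zero or $\beta=\alpha$. By continuity in $\beta$, it remains to treat $\rho(\mathcal H)<\beta<\alpha$. Following Rota and Strang [16], put

$$
p(x)=\sup_{k\ge0}\ \sup_{T_1,\dots,T_k\in\mathcal H}\beta^{-k}\|T_k\cdots T_1x\|.
$$

This is a finite norm, and $p(Tx)\le\beta p(x)$ for every $T\in\mathcal H$. Apply Lemma 2. Induction on $k$, using (4) and Pascal's rule, gives for $1\le i\le l$

$$
q_i(T_k\cdots T_1x)\le\sum_{j=0}^{\min\{k,i-1\}}\binom kj\bigl(18(\alpha-\beta)\bigr)^j\beta^{k-j}q_{i-j}(x).
$$

Take $i=l\le d$ and use statement 1 of Lemma 2. ∎

### A.4 Proof of Theorem 2

Apply Theorem 1 to the maps $T_\mu$ with $\alpha=\gamma$ and $\beta=\rho$. Every product of $k$ of them has norm at most $9\cdot18^{d-1}\phi_d(k)$. Together with (3) and (7), this proves (6).

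In Example 1, the column of $P$ indexed by $\diamond$ is zero. The transition matrix $W$ on $\{0,\dots,d\}$ is triangular with diagonal $(1,r,\dots,r)$, so $\operatorname{rank}(P)=d+1$. Identify $Pv$ with the restriction of $v$ to $\{0,\dots,d\}$. Every $A_\pi$ then acts on $\operatorname{range}(P)$ as $\gamma W$. Modulo constants, its only eigenvalue is $\rho$. Lemma 1 gives $\bar\rho=\bar\rho_*=\rho$.

Substitution in the Bellman equation shows that

$$
Q^*(0,\cdot)=0,\quad Q^*(s,\cdot)=1\ \ (1\le s\le d),\quad Q^*(\diamond,\text{enter})=1,\quad Q^*(\diamond,\text{skip})=1-\Delta.
$$

Hence $\bar\Delta=\Delta$ and $\|e_0\|_{\rm dm}=1$. With $\phi_0=0$, Pascal's rule gives, for $s\ge1$,

$$
\phi_s(0)=1,\qquad\phi_s(k+1)=\rho\phi_s(k)+(\gamma-\rho)\phi_{s-1}(k).
$$

This is also the recursion for $-e_k(s,\cdot)$. Thus $e_k(s,\cdot)=-\phi_s(k)$ for $0\le s\le d$, and

$$
e_{k+1}(\diamond,\text{enter})=-\gamma\phi_d(k),\qquad e_{k+1}(\diamond,\text{skip})=0.
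$$

Since $\phi_s(k+1)\le\gamma\phi_d(k)$ for $s\le d$, the diameter of $e_{k+1}$ is $\gamma\phi_d(k)$. If this exceeds $\Delta$, then $Q_{k+1}$ strictly prefers the non-optimal action *skip*. ∎

### A.5 Proof of Corollary 1

For $j\le d-1$, we have $(\gamma-\rho)^j\le((\gamma-\rho)/\varepsilon)^{d-1}\varepsilon^j$. The binomial theorem gives $\gamma\phi_d(k)\le E(\rho+\varepsilon)^{k+1}$. The upper bound follows from (6), and iteration $0$ is covered because $E\ge1$.

For the lower bound, put $u=\varepsilon/(\rho+\varepsilon)$. Let $N$ be the time of the $d$-th success in independent trials with success probability $u$. Keeping only the term $j=d-1$ of $\phi_d(k)$ gives, for $k\ge d-1$,

$$
c_\varepsilon^\star\ge\frac{\gamma\phi_d(k)}{(\rho+\varepsilon)^{k+1}}\ge E\binom k{d-1}u^{d-1}(1-u)^{k-d+1}=\frac Eu\,\mathbb P(N=k+1).
$$

The variance of $N$ is at most $d/u^2$. By Chebyshev's inequality, mass at least $3/4$ lies on at most $4\sqrt d/u+1\le5\sqrt d/u$ integers. One of them has probability at least $3u/(20\sqrt d)\ge u/(7\sqrt d)$. ∎

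### A.6 Statement and proof of Lemma 3

**Lemma 3 (The binomial profile).** *Let $0<\rho\le\gamma\le1$ with $\rho<1$, and put $h=\log(1/\rho)$.*

1. *$\phi_d(k)\le1$ and $\phi_d(k+t)\le\phi_d(k)\phi_d(t)$.*
2. *$\phi_d(k)\ge\rho^k$ and $\phi_d(k)\ge\gamma^k\bigl(1-k(1-\rho/\gamma)/d\bigr)$.*
3. *If $x\ge0$ and $k+1\ge9d/(1-\rho)+2x/h$, then $\phi_d(k)\le e^{-x-3d}$.*

*Proof.* Fewer than $d$ successes in $k+t$ trials implies fewer than $d$ in each of two disjoint groups of trials. This proves statement 1. Statement 2 follows from the term $j=0$ and from Markov's inequality.

For statement 3, note that

$$
\gamma-\rho\le1-\rho=(1+\rho^{-1/2})(\sqrt\rho-\rho)\le2\rho^{-1/2}(\sqrt\rho-\rho).
$$

The binomial theorem gives $\phi_d(k)\le2^{d-1}\rho^{(k-d+1)/2}$. This is at most $e^{-x-3d}$ when $k+1\ge d+(8d+2x)/h$. Since $h\ge1-\rho$, the stated condition suffices. ∎

### A.7 Proof of Theorem 3

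Write $g=\log(1/\gamma)$ and $h=\log(1/\rho)$.

*Proof of 1).* In Example 1 with $\Delta=e^{-\Lambda}$, we have $Q_\kappa\notin\mathcal X^*$. For $\kappa=0$, this holds by the choice of labels. For $\kappa\ge1$, it follows from Theorem 2 and $\gamma\phi_d(\kappa-1)>\Delta$. Thus $k^\star\ge1+\kappa$.

Since $18<e^3$, (2) and (6) show that, for every admissible MDP and initialization,

$$
\gamma\phi_d(k)\le e^{-\Lambda-3d}\quad\Longrightarrow\quad Q_{k+1}\in\mathcal X^*.\tag{9}
$$

By statements 1 and 3 of Lemma 3, the hypothesis of (9) holds for all $k\ge\kappa+\lfloor9d/(1-\rho)\rfloor$.

*Proof of 2).* The bound $\|e_k\|_{\rm dm}\le\gamma^k\|e_0\|_{\rm dm}$ and (2) give $k^\star\le1+\Lambda/g$. Statement 3 of Lemma 3 with $x=\Lambda$, together with (9), gives $k^\star\le1+9d/(1-\rho)+2\Lambda/h$. Hence $k^\star\le1+9H$.

For the lower bound, $\rho^{\kappa+1}\le\gamma\phi_d(\kappa)\le e^{-\Lambda}$ gives $\kappa+1\ge\Lambda/h$. Next, suppose that $\kappa\le d/(3(1-\rho))$. Since $1-\rho/\gamma\le1-\rho$, statement 2 of Lemma 3 gives $\frac23\gamma^{\kappa+1}\le e^{-\Lambda}$. As $\Lambda\ge1$, this implies $\kappa+1\ge\Lambda/(2g)$. Whether or not the supposition holds, we obtain

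$$
3(\kappa+1)\ge\min\{\Lambda/g,\ d/(1-\rho)\}.
$$

Adding the two estimates gives $4(\kappa+1)\ge H$. Now use statement 1.

*Proof of 3).* For fixed parameters with $\rho<\gamma$, we have $\phi_d(k)=\Theta(k^{d-1}\rho^k)$. The definition of $\kappa$ therefore gives $h\kappa-(d-1)\log\kappa=\Lambda+O(1)$. Hence $\kappa\sim\Lambda/h$, and then $h\kappa=\Lambda+(d-1)\log\Lambda+O(1)$. Statement 1 completes the proof. ∎

### A.8 Proof of Proposition 1

Choose a maximal chain $0=X_0\subsetneq X_1\subsetneq\dots\subsetneq X_N=X$ of real subspaces invariant under all $T_\pi$. In an adapted basis the maps are block triangular, and the family induced on each $X_i/X_{i-1}$ is irreducible. The largest JSR of these diagonal families is $\bar\rho$. Call a block *critical* if its JSR equals $\bar\rho$, and let $b$ be the number of critical blocks.

*Step 1: Each state affects at most one diagonal block.* Let $u_s\in X$ be the class of the column of $P$ indexed by $s$. If $\pi$ and $\pi'$ differ only at $s$, then

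$$
(T_\pi-T_{\pi'})x=f(x)u_s,\qquad f(x)=\gamma\bigl(x(s,\pi(s))-x(s,\pi'(s))\bigr).
$$

If $u_s=0$, nothing changes. Otherwise let $u_s\in X_i\setminus X_{i-1}$. For $j>i$, the difference induces zero on $X_j/X_{j-1}$, because $u_s\in X_{j-1}$. For $j<i$, invariance of $X_j$ and $u_s\notin X_j$ force $f=0$ on $X_j$. Only block $i$ can change.

The diagonal blocks thus depend on the actions at disjoint sets of states, and they can be selected independently.

*Step 2: Counting critical blocks.* A one-dimensional critical block equals $\bar\rho$ or $-\bar\rho$ under some deterministic policy. If there were three such blocks, Step 1 would give one policy that realizes these values in all three. One of $\pm\bar\rho$ would then be a repeated eigenvalue, contrary to the hypothesis and Lemma 1.

So at most two critical blocks have dimension one. It follows that $2b-2\le d$, that is, $b-1\le\lfloor d/2\rfloor$.

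*Step 3: Growth of products.* Barabanov's theorem [17] (see also [10, Section 3]) states that a compact irreducible family of real matrices admits a norm in which every member has operator norm at most the JSR. Divide all $T_\pi$ by $\bar\rho$. Products within a critical block are then bounded, and products within any other block decay geometrically.

Expand a block of a product of length $k$. Each term passes through a monotone sequence of $t\le N$ diagonal blocks. It has $t-1$ bounded off-diagonal factors and diagonal runs of lengths $k_1+\dots+k_t=k-t+1$. The sum over run lengths is bounded by a convolution of at most $b$ bounded sequences with summable sequences. It is therefore $O((k+1)^{b-1})$.

The same bound holds for stochastic policies by convexity. Now apply (3) and (7). ∎

### A.9 Proof of Theorem 4

Put $r=\rho/\gamma\le1/6$, and define

$$
\theta_j=2^{j-m}\pi,\qquad\omega_j=e^{\mathrm i\theta_j},\qquad1\le j\le m+1.
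$$

Thus $\omega_{j+1}=\omega_j^2$, $\omega_m=-1$ and $\omega_{m+1}=1$.

*Step 1: The MDP.* There are $2m+1$ *core* states

$$
0,\quad s_1,\dots,s_{m+1},\quad t_1,\dots,t_{m-1},
$$

and one further state $\diamond$. The actions are $a\in\{1,2\}$. For a function $v$ on the states, put

$$
z_j(v)=\begin{cases}v(s_j)-v(0)+\mathrm i\,(v(t_j)-v(0)),&1\le j<m,\\ v(s_j)-v(0),&j=m,\ m+1,\end{cases}
$$

and set $z_0=0$. The vector $z(v)=(z_1,\dots,z_{m+1})\in\mathbb C^{m-1}\times\mathbb R^2$ describes the core values of $v$ modulo constants.

For a probability distribution $\nu$ on the core and a number $\eta>0$, define $P$ by

$$
\begin{aligned}
(Pv)(0,a)&=\nu^\top v,\\
(Pv)(s_j,a)&=\nu^\top v+r\operatorname{Re}\bigl(\omega_jz_j(v)\bigr)+(-1)^a\,r\eta\operatorname{Re}z_{j-1}(v),\\
(Pv)(t_j,a)&=\nu^\top v+r\operatorname{Im}\bigl(\omega_jz_j(v)\bigr),\\
(Pv)(\diamond,1)&=v(0),\qquad(Pv)(\diamond,2)=v(s_{m+1}).
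\end{aligned}
$$

Every row sums to one, because $z(\mathbf 1)=0$.

To check nonnegativity, first set $\eta=0$. For $j<m$ we have $0<\theta_j\le\pi/2$. A core row can therefore fall below $\nu$ only in the following places:

- at state $0$, by at most $\sqrt2\,r$;
- at state $s_m$, by at most $r$;
- at a state $t_j$, by at most $r\theta_j$.

These amounts sum to less than $(\sqrt2+1+\pi)r<1$. Choose $\nu$ to exceed each of them and to be positive on the whole core. The core rows are then positive on the core for all sufficiently small $\eta$.

Set $R(\diamond,2)=-\Delta$, and let all other rewards be zero. Then $V^*=0$, $Q^*=R$ and $\bar\Delta=\Delta$. Both actions are optimal at every core state.

*Step 2: Stationary policies.* For a stochastic policy $\mu$, we have $z(\Pi^\mu Pv)=rM_\mu z(v)$, where $M_\mu$ is the real-linear map

$$
(M_\mu z)_j=\omega_jz_j+\eta\sigma_j\operatorname{Re}z_{j-1},\qquad\sigma_j=\mu(2|s_j)-\mu(1|s_j)\in[-1,1].
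$$

This map is block triangular, and its diagonal blocks are isometries that do not depend on $\mu$. Its eigenvalues are the $2m$ distinct numbers $e^{\pm\mathrm i\theta_j}$ for $j<m$, together with $-1$ and $1$.

In particular, $M_\mu$ is invertible, so $Pv$ is constant exactly when $z(v)=0$. Hence $Pv\mapsto z(v)$ identifies $X$ with $\mathbb C^{m-1}\times\mathbb R^2$ and $T_\mu$ with $\rho M_\mu$. This gives $\operatorname{rank}(P)=2m+1$ and the simplicity of the nonzero eigenvalues. The JSR of a block triangular family is the largest JSR of its diagonal blocks, so $\bar\rho=\bar\rho_*=\rho$.

Equip the $z$-space with the norm $|z|=\max_j|z_j|$. Let $M_0$ be the map obtained for $\eta=0$, which is an isometry. Let $\ell_\xi$ be the Lagrange polynomials of the $2m$ eigenvalues $\xi$. They depend on neither $\mu$ nor $\eta$, and

$$
M_\mu^k-M_0^k=\sum_\xi\xi^k\bigl(\ell_\xi(M_\mu)-\ell_\xi(M_0)\bigr).
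$$

Since $|\xi|=1$, this tends to zero as $\eta\to0$, uniformly in $k$ and $\mu$. Fix $\eta>0$ so small that $P$ is stochastic and $\|M_\mu^k\|\le1.05$ for all $k$ and $\mu$.

For every $v$, we have $|z(v)|\le\sqrt2\|v\|_{\rm dm}$. Also $\|Pv\|_{\rm dm}\le2|z(v)|$, since each entry of $Pv$ is an average of core values. Writing $A_\mu^{k+1}e=\gamma^{k+1}P(\Pi^\mu P)^k\Pi^\mu e$ gives

$$
\|A_\mu^{k+1}e\|_{\rm dm}\le2\sqrt2\cdot1.05\,\gamma\rho^k\|e\|_{\rm dm}\le3\gamma\rho^k\|e\|_{\rm dm}.
$$

This proves statements 1 and 2.

*Step 3: The Q-VI trajectory.* Let $e_0$ equal $1$ at both actions of $s_1$ and $0$ elsewhere. Put $\zeta_j(k)=\rho^{-k}z_j(V_k)$. Maximizing over the two actions gives

$$
\zeta_j(k+1)=\omega_j\zeta_j(k)+\eta\,|\operatorname{Re}\zeta_{j-1}(k)|,\tag{10}
$$

with $\zeta_1(0)=1$ and $\zeta_j(0)=0$ for $j>1$. These sequences do not depend on $\Delta$. We claim that there are constants $C_j>0$ with

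$$
\zeta_j(k)=k^{j-1}\bigl(C_j\omega_j^{k-j+1}+o(1)\bigr)\qquad(k\to\infty).\tag{11}
$$

For $j=1$, we have $\zeta_1(k)=\omega_1^k$. Suppose that (11) holds for some $j\le m$, and define

$$
f_j(u)=e^{-2\mathrm iu\theta_j}\,|\cos(u\theta_j)|,\qquad u\in\mathbb Z.
$$

Solving (10) and substituting (11) yields

$$
\begin{aligned}
\zeta_{j+1}(k)&=\eta\sum_{t=0}^{k-1}\omega_{j+1}^{k-1-t}\,|\operatorname{Re}\zeta_j(t)|\\
&=\eta C_j\,\omega_{j+1}^{k-j}\sum_{t=0}^{k-1}t^{j-1}f_j(t-j+1)+o(k^j).
\end{aligned}
$$

The function $f_j$ has period $2^{m-j}$. Let $\bar f_j$ be its mean over a period. The partial sums of $f_j-\bar f_j$ are bounded, so summation by parts shows that the last sum is $\bar f_jk^j/j+O(k^{j-1})$.

It remains to show that $\bar f_j>0$. For $j=m$, we have $f_m=1$. For $j<m$, the mean is real because $f_j(-u)$ is the complex conjugate of $f_j(u)$. Also, $\cos(2u\theta_j)=2\cos^2(u\theta_j)-1$ has mean zero. Hence $\bar f_j$ is the mean of

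$$
\Bigl(|\cos(u\theta_j)|-\tfrac1{\sqrt2}\Bigr)\bigl(2\cos^2(u\theta_j)-1\bigr).
$$

The two factors have the same sign, and their product is positive at $u=0$. Thus $\bar f_j>0$, and (11) holds for $j+1$ with $C_{j+1}=\eta C_j\bar f_j/j$.

*Step 4: Error and identification.* Since $\omega_{m+1}=1$, (11) gives

$$
D_k:=e_{k+1}(\diamond,2)-e_{k+1}(\diamond,1)=\gamma\rho^k\zeta_{m+1}(k)\sim\gamma C_{m+1}k^m\rho^k.
$$

We have $\|e_{k+1}\|_{\rm dm}\ge D_k$, and Proposition 1 with $d=2m$ gives the matching upper bound. This proves statement 3, with constants independent of $\Delta$.

The iterate $Q_{k+1}$ strictly prefers the non-optimal action at $\diamond$ whenever $D_k>\Delta$. Conversely, (2) applies once the upper bound of Proposition 1 stays below $\Delta$. Both quantities are $\Theta(k^m\rho^k)$. Solving for the last crossing of $e^{-\Lambda}$, as in Appendix A.7, proves statement 4. ∎

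### A.10 Proof of Corollary 2

Theorem 1 and (7) give $\tau_{k+1}\le\frac1218^d\gamma^{-k}\phi_d(k)$. The function $\gamma^{-k}\phi_d(k)$ is the profile with parameters $(1,r)$ in place of $(\gamma,\rho)$. By Lemma 3, it is at most $e^{-3d}<18^{-d}$ for $k\ge9d/(1-r)$.

For Example 1, (3) and convexity give $\|e_{k+1}\|_{\rm dm}\le\gamma^{k+1}\tau_{k+1}$. Theorem 2 and Lemma 3 then imply

$$
\tau_{k+1}\ge\gamma^{-k}\phi_d(k)\ge1-k(1-r)/d.
$$

Take $k=L-1$. ∎

### A.11 Proof of Corollary 3

By symmetry, it suffices to bound $\rho(\mathcal G)-\rho(\mathcal H)$. We may assume $\delta>0$ and $\rho(\mathcal H)<\alpha$. Choose $\beta\in(\rho(\mathcal H),\alpha)$, and take the norms $q_i$ used for $\mathcal H$ in Appendix A.3.

Since $\delta\le2\alpha$, the number $t=(\delta/(2\alpha))^{1/d}$ is at most one. Define the norm

$$
q(x)=\max_{1\le i\le l}t^{i-1}q_i(x).
$$

Lemma 2 gives

$$
q(x)\le\|x\|\le9t^{1-d}q(x),\qquad q(Tx)\le(\beta+18\alpha t)\,q(x)\quad(T\in\mathcal H).
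$$

Every $T'\in\mathcal G$ is within distance $\delta$ of some $T\in\mathcal H$. Therefore

$$
q(T'x)\le\bigl(\beta+18\alpha t+9\delta t^{1-d}\bigr)q(x)=(\beta+36\alpha t)\,q(x).
$$

Hence $\rho(\mathcal G)\le\beta+36\alpha t$. Let $\beta\downarrow\rho(\mathcal H)$ and use $\alpha t\le\alpha^{1-1/d}\delta^{1/d}$. ∎
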